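\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\mc}{\mathrm{mc}}
\allowdisplaybreaks

\begin{document}

\title{Smallest state bounds for positive coupled differential-difference equations: an exact formula for independent delays and hardness for shared delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
For stable positive coupled differential-difference equations (CDDEs) with bounded disturbances, the smallest ultimate bound is given by one matrix inversion. This paper studies the smallest bound that is valid at all times, for bounded delays with no restriction on their rate. If each delayed scalar signal has its own measurable delay, this bound solves a single equation with maxima. If just two signals share a delay, approximating it within some constant factor is NP-hard. If any number of signals may share the delay, three further results hold. First, for systems of dimension $n$ with data written in binary, bounding the peak of a state component within a factor $2^{n^{1-\theta}}$ is NP-hard for every fixed $\theta>0$. Second, with no complexity assumption, there are systems whose reachable sets cannot be enclosed within any fixed factor below $8/7$ by linear matrix inequalities of polynomial size. Third, it is undecidable whether a given state component can exceed its ultimate bound. Finally, for marginally stable systems and delays of arbitrary size, no algorithm approximates the peak within a constant factor. All the negative results use only one delay, which may be required to be smooth.

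\section{Introduction}

CDDEs join a differential equation to a difference equation in continuous time. They include retarded systems, neutral systems and lossless propagation models \cite{Gu}. When the system is positive, its asymptotic theory is very simple. Stability under time-varying delays is decided by a linear program in which the delays do not appear \cite{Liu,Shen,Pathirana}. The $L_\infty$-gain is a static gain \cite{Briat}, and guaranteed decay rates come from convex optimization \cite{Feyz}.

To verify a state constraint, however, one needs a bound that also holds during the transient. Lyapunov functionals and linear matrix inequalities (LMIs) give ellipsoidal bounds \cite{Fridman}, and comparison with positive systems gives componentwise bounds \cite{Haimovich}. For constant delays, there are also moment relaxations \cite{Miller}. Nam and Luu \cite{NL} applied the comparison approach to positive CDDEs, with the aim of making the bounds as small as possible. They found the smallest ultimate bound, together with a staircase bound that decreases geometrically to it. The staircase is not optimal in general. It is natural to expect that the optimal transient bound is as tractable as the rest of the theory.

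We show that this depends on whether several signals pass through the same delay, as they do in \cite{NL}. The results are as follows.
\begin{itemize}
\item[(i)] For stable systems with independent measurable delays, the smallest bound solves an equation with maxima (Theorem \ref{exact}).
\item[(ii)] With two signals in one delay, approximation within some constant factor is NP-hard, even for stable systems with polynomially bounded data (Theorem \ref{two}).
\item[(iii)] With many signals in one delay and binary data, the peak of a stable system cannot be bounded within a factor $2^{n^{1-\theta}}$ in polynomial time, unless $\mathrm P=\mathrm{NP}$. Unconditionally, LMIs of polynomial size cannot enclose all reachable sets within a fixed factor below $8/7$ (Theorem \ref{many}). For marginally stable systems and delays of arbitrary size, constant-factor approximation is uncomputable (Theorem \ref{marginal}).
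\item[(iv)] For stable systems of a fixed, sufficiently large dimension with one shared delay in $[0,1]$, it is undecidable whether a given state component can overshoot its ultimate bound (Theorem \ref{undec}).
\end{itemize}
Result (i) is an elementary comparison theorem in the tradition of Halanay \cite{Halanay}. The main contribution is (ii)--(iv).

Earlier hardness results for delay systems concern stability without positivity, under several constant delays \cite{Toker} or under switching delays in discrete time \cite{Jungers}. Undecidability is known when one may switch between matrices \cite{Blondel}. In our setting stability is easy to decide and the matrices are fixed, so the delay can only select which past value is read. The proofs turn this selection into the choice of a cut, of a word, or of a Diophantine solution. To our knowledge, no such lower bounds were known for positive delay systems. The standard ingredients are credited where they are used.

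Section 2 formulates the problem and collects the preliminaries. Section 3 contains the main results, Section 4 gives two examples, and Section 5 concludes.

\section{Problem statement and preliminaries}

\noindent\emph{Notations:} The symbols $\preceq$ and $\prec$, as well as suprema and moduli of vectors, are understood componentwise. $\one$ is the all-ones vector, $e_i$ is the $i$th unit vector, and $\rho$ is the spectral radius. A matrix is Metzler if its off-diagonal entries are nonnegative, and stochastic if it is nonnegative with unit row sums. For functions on $[0,\infty)$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual norms and $*$ is convolution. For $h=(h^1,\dots,h^m)$, we write $y[h](t)=\big(y_j(t-h^j(t))\big)_{j=1}^m$. We say that the delay $h^j$ \emph{reads} the time $t-h^j(t)$.

\medskip
Consider the system
\begin{equation}\label{sys}
\begin{split}
\dot x(t)&=Ax(t)+B\,y[h_1](t)+\omega(t),\qquad t\ge0,\\
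y(t)&=Cx(t)+D\,y[h_2](t)+d(t),
\end{split}
\end{equation}
with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, $x(0)=\psi$, and $y=\phi$ on $[-h_M,0)$, where $h_M>0$. The matrix $A$ is Metzler and $B,C,D\succeq0$. The initial data and disturbances are Borel and satisfy
\[
0\preceq\psi\preceq\overline\psi,\quad 0\preceq\phi(s)\preceq\overline\phi,\quad
0\preceq\omega(t)\preceq\overline\omega,\quad 0\preceq d(t)\preceq\overline d .
\]
The constant choice $(\overline\psi,\overline\phi,\overline\omega,\overline d)$ is called the \emph{maximal data}.

The delays $h_1,h_2$ are Borel functions with values in $[0,h_M]^m$. They are \emph{independent} if nothing more is required, and \emph{shared} if the $m$ entries of each $h_i$ coincide. For $m=1$ these notions agree. The model of \cite{NL} has shared continuous delays.

We call the system \emph{stable} if
\begin{equation}\label{stable}
A\text{ is Hurwitz and }\rho(G)<1,\qquad G=D+C(-A)^{-1}B .
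\end{equation}
This is the hypothesis of \cite{NL}, in the form given by Lemma 3 there. Under it, the smallest ultimate bound of $x$ is \cite[Theorem 3]{NL}
\[
\eta=(-A)^{-1}(B\varsigma+\overline\omega),\qquad
\varsigma=(I-G)^{-1}\big(\overline d+C(-A)^{-1}\overline\omega\big).
\]

\begin{definition}
The \emph{smallest state bound} $(\overline x(t),\overline y(t))$ is the supremum of $(x(t),y(t))$ over all admissible data and all delays of the class considered. The smallest nonincreasing bound of $x_1$ is
\[
\beta(T)=\sup_{t\ge T}\overline x_1(t),
\]
and $\beta(0)$ is the \emph{peak}. A \emph{$c$-tight estimate} of a number $v\ge0$ is a rational number in $[v,cv]$.
\end{definition}

In algorithmic statements the data are rational. Multiplying $A$, $B$ and $\overline\omega$ by $h_M$ rescales time so that the delay bound becomes $1$.

\begin{lemma}\label{wp}
Suppose that \eqref{sys} is stable or that $D=0$. For fixed delays, it has a unique locally bounded Borel solution, which is nonnegative and nondecreasing in $(\psi,\phi,\omega,d)$. Hence only the maximal data matter for the smallest state bound.
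\end{lemma}

\begin{proof}
For a Borel function $y$ on $[0,\infty)$, extended by $\phi$, let $x$ solve the first equation of \eqref{sys} and put $\mathcal T_hy=Cx+Dy[h_2]+d$. This map is causal, preserves nonnegativity, and is monotone in $y$ and in the data.

Under \eqref{stable}, the vector $q=(I-G)^{-1}\one\succ0$ satisfies $Gq\preceq\vartheta q$ for some $\vartheta<1$. Then $\mathcal T_h$ is a $\vartheta$-contraction in the norm $\|y\|_q=\sup_{t,j}|y_j(t)|/q_j$. If $D=0$, it is a Volterra map, whose iterates converge on bounded intervals. In both cases the solution is the limit of $\mathcal T_h^k0$.
\end{proof}

\begin{lemma}\label{smooth}
Let $D=0$ and take the maximal data. On bounded intervals, the solution $x$ for any Borel delay is a uniform limit of solutions for $C^\infty$ delays of the same class.
\end{lemma}

\begin{proof}
Let $y$ belong to the delay $h$. By Gronwall's inequality, it suffices to find smooth delays $h'$ with $y[h']$ close to $y[h]$ in $L^1(0,T)$. The function $y$ is continuous except at $0$, where it is right-continuous. So $y[h_\varepsilon]\to y[h]$ boundedly as $\varepsilon\downarrow0$, where $h_\varepsilon=\max(h-\varepsilon\one,0)$. For all but countably many $\varepsilon$, the delay $h_\varepsilon$ reads the time $0$ only on a null set. For such $\varepsilon$, mollifications $h'$ of $h_\varepsilon$ satisfy $y[h']\to y[h_\varepsilon]$ almost everywhere.
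\end{proof}

All our negative results have $D=0$, so by Lemma \ref{smooth} they hold equally for Borel, continuous and smooth delays. In their proofs we write $h$ for the scalar shared delay and $u(t)=y(t-h(t))$.

A \emph{probabilistic automaton} consists of rational stochastic matrices $M_0,\dots,M_{r-1}$, the start state $1$, and a $0$--$1$ vector $f$ marking the accepting states. For a word $W=a_1\cdots a_l$, put $M_W=M_{a_1}\cdots M_{a_l}$. The \emph{value} of the automaton is $\sup_We_1^TM_Wf$. A set has an \emph{LMI description of size $s$} if it is a linear image of the solution set of an LMI of order $s$. This includes linear programs with auxiliary variables.

\begin{lemma}\label{known}
The following results are known.
\begin{itemize}
\item[(i)] (\cite{Hastad}) Approximating the size of a maximum cut of a graph within any fixed factor below $17/16$ is NP-hard.
\item[(ii)] (\cite{Condon,Madani}) For each fixed $\varepsilon\in(0,1/2)$, no algorithm distinguishes probabilistic automata of value greater than $1-\varepsilon$ from those of value at most $\varepsilon$.
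\item[(iii)] (\cite{LRS}) To each truth assignment of $N$ variables, associate the $0$--$1$ vector recording which of the $8\binom N3$ three-literal clauses it satisfies. Let $P_N$ be the convex hull of these vectors. For $c<8/7$, there are no sets $S_N\supseteq P_N$ with LMI descriptions of size polynomial in $N$ such that, for all large $N$ and all $\lambda\succeq0$, $\sup_{S_N}\lambda^T\xi\le c\max_{P_N}\lambda^T\xi$.
\item[(iv)] (\cite{Mat}) There are $r$ and $e$ such that no algorithm decides whether an integer polynomial in $r$ variables of degree at most $e$ has a zero in nonnegative integers.
\end{itemize}
\end{lemma}

\section{Main results}

\subsection{The smallest bound for independent delays}

Put $\mathcal MY(t)=\sup_{t-h_M\le s\le t}Y(s)$ and consider the equation with maxima
\begin{equation}\label{max}
\begin{split}
\dot X&=AX+B\,\mathcal MY+\overline\omega,\qquad X(0)=\overline\psi,\\
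Y&=CX+D\,\mathcal MY+\overline d,\qquad Y=\overline\phi\ \text{ on }[-h_M,0).
\end{split}
\end{equation}

\begin{theorem}\label{exact}
Assume \eqref{stable}. Then \eqref{max} has a unique bounded solution, and it is the smallest state bound for independent Borel delays. Moreover, for each $\varepsilon>0$, a single choice of these delays brings $(x,y)$ within $\varepsilon$ of $(X,Y)$ in all components and at all times.
\end{theorem}

\begin{proof}
\emph{Step 1: existence.} Let $Y$ be bounded. For rational $c$, the set where $\mathcal MY_j>c$ is the union of the intervals $[s,s+h_M]$ with $Y_j(s)>c$, restricted to $t\ge0$. Any union of nondegenerate intervals is the union of countably many of them. Hence there is a countable set $Z$ to which all the suprema in $\mathcal MY$ can be restricted, and $\mathcal MY$ is Borel.

Define $\mathcal T$ like $\mathcal T_h$, with the maximal data and with $\mathcal MY$ in place of both delayed terms. It is a monotone $\vartheta$-contraction for $\|\cdot\|_q$, and its fixed point $Y$ gives the solution of \eqref{max}.

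\emph{Step 2: upper bound.} For all delays and admissible data, $\mathcal T_hY\preceq\mathcal TY=Y$. Iterating gives $y\preceq Y$, and then $x\preceq X$.

\emph{Step 3: sharpness.} Enumerate $Z$. At time $t$, let the $j$th delay read the first $s\in Z\cap[t-h_M,t]$ with $Y_j(s)>\mathcal MY_j(t)-\varepsilon q_j$. This defines a Borel delay. Use it as both $h_1$ and $h_2$, with the maximal data. Then $\|\mathcal T_hY-Y\|_q\le\vartheta\varepsilon$, so $\|y-Y\|_q\le\vartheta\varepsilon/(1-\vartheta)$. Consequently
\[
0\preceq X-x\preceq\frac{\varepsilon}{1-\vartheta}(-A)^{-1}Bq .\qedhere
\]
\end{proof}

For shared delays, $(X,Y)$ is still a bound, and it is the smallest one when $m=1$. Every bounded supersolution, that is, every $Y'$ with $\mathcal TY'\preceq Y'$, dominates $Y$. So \eqref{max} is the best that this kind of componentwise comparison can give.

\begin{remark}\label{euler}
Let $D=0$ and choose $p\succ0$ with $(A+BC)p\preceq0$. Apply the explicit Euler scheme to \eqref{max}, with a step $\delta$ that divides $h_M$ and satisfies $I+\delta A\succeq0$, taking suprema over grid points. The scheme does not expand the $p$-weighted supremum norm. Also, $X$ is Lipschitz, and $\mathcal MY$ is Lipschitz on $[0,h_M)$ and on $[h_M,\infty)$. The local errors are thus $O(\delta^2)$ and simply add up. Hence $X(T)$ is computable to accuracy $\varepsilon$ with a number of arithmetic operations polynomial in $n$, $m$, $T$, $1/h_M$, $1/\varepsilon$, the moduli of the data, and $\max_ip_i/\min_ip_i$.
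\end{remark}

\subsection{Two signals sharing a delay}

We first realize prescribed nonnegative kernels by positive systems, using the operators of Sz\'asz \cite{Szasz}.

\begin{lemma}\label{chain}
Let $R,T$ be positive integers. For a function $f\ge0$ on $[0,\infty)$ that has Lipschitz constant $\ell$ and vanishes on $[T,\infty)$, put
\[
f^R(t)=\sum_{k=0}^{RT}f(k/R)\,e^{-Rt}\frac{(Rt)^k}{k!}.
\]
Then $\|f^R-f\|_\infty\le\ell\sqrt{2T/R}$ and $\|f^R-f\|_1\le4\ell T\sqrt{T/R}$. For two such functions $f$ and $g$, the positive system
\[
\dot\xi_k=R(\xi_{k+1}-\xi_k)+g(k/R)u,\qquad \xi_k(0)=f(k/R),\qquad 0\le k\le RT,
\]
with $\xi_{RT+1}=0$, satisfies $\xi_0=f^R+g^R*u$.
\end{lemma}

\begin{proof}
We have $f^R(t)=\mathbb Ef(Z_t)$, where $RZ_t$ is Poisson with mean $Rt$, and $\mathbb E|Z_t-t|\le\sqrt{t/R}$. This proves the first estimate for $t\le2T$. For $t\ge2T$, we have $f^R(t)\le\ell T\,\mathbb P(Z_{2T}\le T)\le\ell\sqrt{2T/R}$.

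The integral of $f^R$ is a Riemann sum within $\ell T/R$ of $\int f$. The second estimate therefore follows from
\[
\|f^R-f\|_1=2\int_0^T\max(f-f^R,0)+\int_0^\infty(f^R-f).
\]
The last assertion is the variation of constants formula.
\end{proof}

\begin{theorem}\label{two}
There is a constant $c>1$ such that computing a $c$-tight estimate of $\overline x_1(T)$, or of $\beta(T)$, is NP-hard for stable systems with a shared delay, $m=2$, $D=0$, $h_M=1$ and no disturbances. This remains true when $T$ and all numerators and denominators of the data are bounded by a polynomial in $n$.
\end{theorem}

\begin{proof}
\emph{Step 1: an integral model.} Take a graph with $N$ vertices, at least one edge, and maximum cut size $\mc$. List both orientations of every edge as $(i_a,j_a)$, $a=1,\dots,\nu$. Then $\mc\ge\nu/4$. Fix a small rational constant $\delta\le1/16$, and put
\[
\varepsilon=\frac\delta\nu,\qquad w=\frac1{8N+4},\qquad t_i=2wi,\qquad s_a=5a,\qquad T=5\nu+1 .
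\]
Let $\Lambda(t)=\max(1-|t|,0)$ and $\kappa(t)=\Lambda(t/w)/w$. The intervals $[t_i-w,t_i+w]$ lie in $[0,1/4]$ and have disjoint interiors. On $[0,\infty)$, define
\begin{align*}
b_1(t)&=\varepsilon\sum_a\Big[2\Lambda\big(\tfrac2w(t-s_a)\big)+3\Lambda\big(8(t-s_a+\tfrac12)\big)\Big],\qquad b_2(t)=\Lambda(t),\\
g_1(t)&=\varepsilon\sum_a\kappa(t-s_a+t_{i_a}),\qquad
g_2(t)=\varepsilon\sum_a\kappa(t-s_a+t_{j_a}),\\
g_0(t)&=\frac8\nu\sum_a\Lambda\big(8(t-T+s_a+\tfrac14)\big).
\end{align*}
These functions vanish on $[T,\infty)$, and $\|g_1\|_1=\|g_2\|_1=\delta$, $\|g_0\|_1=1$. Consider
\begin{equation}\label{model}
y_1=b_1+g_1*u_1+g_2*u_2,\qquad y_2=b_2,\qquad z=g_0*u_1,
\end{equation}
with $y=(1,0)^T$ on $[-1,0)$. Near $t_i$, the delay can read either $(1,0)^T$ or $y(0)=(0,1)^T$. This choice will assign vertex $i$ to one side of a cut.

\emph{Step 2: upper bound.} Fix any delay. Since $y_1=0$ on $[0,4]$, we have $u_1+u_2\le1$ on $[0,2]$. Also $u_2=0$ on $(2,\infty)$. The numbers
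\[
p_i=\int\kappa(t_i-r)u_1(r)\,dr,\qquad p_i'=\int\kappa(t_i-r)u_2(r)\,dr
\]
are thus nonnegative and satisfy $p_i+p_i'\le1$. The values of $u$ on $[0,2]$ contribute $\varepsilon\sum_aF_a$ to $y_1$, where
\[
F_a(t)=\int_0^2\big[\kappa(t-r-s_a+t_{i_a})u_1(r)+\kappa(t-r-s_a+t_{j_a})u_2(r)\big]dr .
\]
The function $F_a$ is supported in $[s_a-\frac14,s_a+2]$, takes values in $[0,2]$, and has Lipschitz constant at most $4/w$. Moreover $F_a(s_a)=p_{i_a}+p'_{j_a}$.

It follows that $y^0=b_1+\varepsilon\sum_aF_a$ is supported in the disjoint intervals $J_a=[s_a-1,s_a+2]$, and that
\begin{equation}\label{gate}
\max_{J_a}y^0=\varepsilon\max\{3,\ 2+p_{i_a}+p'_{j_a}\}.
\end{equation}
Indeed, the pulse of $b_1/\varepsilon$ at $s_a$ has slopes $\pm4/w$, so on its support $y^0$ is largest at $s_a$. On the pulse at $s_a-\frac12$ we have $F_a=0$. Elsewhere $y^0\le2\varepsilon$.

The remainder $y_1-y^0$ is nonnegative and at most $\delta\|y_1\|_\infty$. Hence $\|y_1\|_\infty\le8\varepsilon$, and the remainder is at most $8\delta\varepsilon$.

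Let $t\ge T$. The $a$th term of $g_0$ has mass $1/\nu$ and involves only values of $y_1$ on $t-T+s_a+[-\frac78,\frac38]$. Each of these intervals meets at most one $J_{a'}$, and each $J_{a'}$ meets at most one of them. Therefore
\[
\frac\nu\varepsilon z(t)\le\sum_a\max\{3,\ 2+p_{i_a}+p'_{j_a}\}+8\delta\nu .
\]
The sum is convex and nondecreasing in $(p,p')$. Its maximum is attained with $p_i\in\{0,1\}$ and $p_i'=1-p_i$, where it equals $3\nu$ plus the size of the corresponding cut. Thus
\begin{equation}\label{up}
\frac\nu\varepsilon z(t)\le3\nu+\mc+8\delta\nu,\qquad t\ge T.
\end{equation}

\emph{Step 3: lower bound.} Fix a maximum cut. On $[t_i-w,t_i+w]$, read the initial function or the time $0$, according to the side of vertex $i$. On $s_a+[\frac18,\frac38]$, read whichever of $s_a$ and $s_a-\frac12$ attains \eqref{gate}. All these delays are at most $1$, and
\begin{equation}\label{low}
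\frac\nu\varepsilon z(T)\ge3\nu+\mc .
\end{equation}

\emph{Step 4: realization.} Choose $R$ so that Lemma \ref{chain} approximates the five functions within $\zeta=\delta\varepsilon$ in both norms. A value polynomial in the size of the graph suffices. Three chains, the first with two inputs, now realize $y_1$, $y_2$ and $z$. Call the last output $x_1$.

This is a system \eqref{sys} with $D=0$ and maximal data of the stated size. Its matrix $A$ is Hurwitz, and the rows of $G$ are $(\|g_1^R\|_1,\|g_2^R\|_1)$ and $0$. Their sums are at most $1/2$, so the system is stable. For each delay, the same contraction bound shows that its signal $y$ is within $6\zeta$ of that of \eqref{model}. Hence $\|x_1-z\|_\infty\le13\zeta$.

By \eqref{up} and \eqref{low}, both $\frac\nu\varepsilon\overline x_1(T)$ and $\frac\nu\varepsilon\beta(T)$ are within $21\delta\nu$ of $3\nu+\mc$. Recall that $\nu\le4\,\mc$. If $\delta$ and $c-1$ are small enough constants, a $c$-tight estimate determines $\mc$ within one percent. Lemma \ref{known}(i) finishes the proof.
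\end{proof}

For these instances, $p=-(A+BC)^{-1}\one$ has entries between $1/R$ and a polynomial in $n$. So the independent-delay bound of the very same systems is easy to compute, by Remark \ref{euler}. The difficulty comes from sharing the delay.

\subsection{Many signals sharing a delay}

Given $m\times m$ stochastic matrices $M_0,M_1$, a vector $f\in\{0,1\}^m$ and $\varepsilon\in[0,1)$, consider
\begin{equation}\label{aut}
\dot x'=-x'+\frac{1-\varepsilon}2(M_0u+x''),\qquad
\dot x''=-x''+M_1u,\qquad y=x',
\end{equation}
with $x=(x',x'')$, $\overline\psi=0$, $\overline\phi=f$ and no disturbances. Here $n=2m$ and $G=\frac{1-\varepsilon}2(M_0+M_1)$. The system is stable for $\varepsilon>0$, and $(A+BC)\one=0$ for $\varepsilon=0$.

Both matrices act at all times, so the delay cannot switch between them. The next lemma shows that it can nevertheless select a word. It creates a very small bias in favor of that word and then accumulates the bias over many rounds.

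\begin{lemma}\label{select}
System \eqref{aut} has the following properties.
\begin{itemize}
\item[(i)] For every shared delay, $t\ge0$ and $\lambda\succeq0$, we have $\lambda^Ty(t)\le\sup_W\lambda^TM_Wf$.
\item[(ii)] Let $W$ have length $l\ge1$, and suppose that $g=M_Wf$ satisfies $M_0g=M_1g=g$. Let $\sigma$ be a positive integer and $E=\sigma l^2$. If $\varepsilon\le2^{-15E}$ and $h_M\ge2^{20E}$, then $y(t)\succeq g-\sigma^{-1}\one$ for some shared delay and some $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take the maximal data. We have $y=(1-\varepsilon)M*u$, where
\[
M(s)=\tfrac12e^{-s}(M_0+sM_1),\qquad M(s)\one=\kappa(s)\one,\qquad \kappa(s)=\tfrac12(1+s)e^{-s}.
\]
The function $\kappa$ is a decreasing probability density.

(i) Neither $M_0$ nor $M_1$ increases the seminorm $\|v\|=\sup_W\lambda^TM_W|v|$. Hence
\[
\sup_{[0,T]}\|y\|\le\Big(\int_0^T\kappa\Big)\max\Big\{\|f\|,\ \sup_{[0,T]}\|y\|\Big\}.
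\]
The integral is less than $1$, so $\|y(t)\|\le\|f\|$. In particular, $0\preceq y\preceq\one$.

(ii) \emph{Step 1: one letter.} Put $\delta=1/(4l\sigma)$, $I_0=[0,\delta]$ and $I_1=[1/\delta,1/\delta+1]$. For $a=0,1$, let $N_a=\int_{I_a}M$ and $p_a=\int_{I_a}\kappa$. Then
\[
N_a\succeq(1-\delta)p_aM_a,\qquad p_a\ge e^{-2/\delta}.
\]
Put $S=30E$. Then $I_0,I_1\subset[0,S]$ and $\tau=\int_S^\infty\kappa\le e^{-S/2}\le2^{-15E}$.

Suppose that $v$ and $v'$ are values already taken by $y$, and that $v'\succeq c:=g-b\one$ for a scalar $b$. Note that $M(s)c=\kappa(s)c$. Run the system for $S$ more time units, up to a time $t$. At time $t-s$, read $v$ if $s\in I_a$, and read $v'$ otherwise. All earlier contributions to $y(t)$ are nonnegative, so
\[
y(t)\succeq(1-\varepsilon)\Big(N_av+\int_{[0,S]\setminus I_a}M(s)v'\,ds\Big)
\succeq N_av+(1-p_a)c-(\varepsilon+\tau)\one .
\]
Equivalently,
\begin{equation}\label{step}
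y(t)-c\succeq N_a(v-c)-(\varepsilon+\tau)\one .
\end{equation}

\emph{Step 2: one round.} Write $W=a_1\cdots a_l$ and $p=p_{a_1}\cdots p_{a_l}$, so that $p\ge e^{-8E}\ge2^{-12E}$. Apply Step 1 successively with the letters $a_l,\dots,a_1$, keeping $v'$ fixed. Begin with $v=f$, read from the initial function, and thereafter take for $v$ the result of the preceding application. We have
\[
N_{a_1}\cdots N_{a_l}f\succeq p(g-l\delta\one),\qquad N_{a_1}\cdots N_{a_l}c=pc .
\]
By \eqref{step}, the final value of $y$ is at least $g-b'\one$, where
\[
b'=(1-p)b+pb^*,\qquad b^*=l\delta+\frac{l(\varepsilon+\tau)}p\le\frac1{4\sigma}+2l\,2^{-3E}\le\frac3{4\sigma}.
\]

\emph{Step 3: repetition.} Start with $v'=f$ and $b=1$, and use the result of each round as $v'$ in the next. After $J=2^{13E+1}$ rounds, $b\le b^*+e^{-pJ}\le1/\sigma$. All the times involved lie in $[-1,JlS]$, and $JlS+1\le2^{20E}\le h_M$. So the delay is admissible.
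\end{proof}

To meet the hypothesis on $g$, we add a reset. This device is familiar from other reductions involving probabilistic automata \cite{Blondel,Madani}.

\begin{lemma}\label{reset}
An automaton with $r$ letters can be converted into one with two letters, $r+1$ times as many states and the same value, in which the word $0^r1$ sends every state to the start state. The letter $i$ of the original automaton is simulated by $0^i1$.
\end{lemma}

\begin{proof}
Add a counter with values $0,\dots,r$, initially $0$, which is ignored for acceptance. The letter $0$ increases the counter, unless it equals $r$. The letter $1$ applies the original letter $i$ if the counter equals $i<r$, and returns to the start state if it equals $r$. In both cases it clears the counter. Every binary word thus acts from the start state as some original word, and every original word arises in this way.
\end{proof}

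\begin{theorem}\label{many}
Consider stable systems with a shared delay, $D=0$, $h_M=1$, no disturbances, and data written in binary.
\begin{itemize}
\item[(i)] For each fixed $\theta\in(0,1)$, computing a $2^{n^{1-\theta}}$-tight estimate of the peak $\beta(0)$ is NP-hard.
\item[(ii)] There is a sequence of such systems with the following property. Let $\mathcal R$ be the set of all reachable values $x(t)$, $t\ge0$. For every $c<8/7$, there are no sets $\mathcal S\supseteq\mathcal R$ with LMI descriptions of size polynomial in $n$ such that
\[
\sup_{x\in\mathcal S}\lambda^Tx\le c\sup_{x\in\mathcal R}\lambda^Tx\qquad\text{for all }\lambda\succeq0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take a 3-SAT formula with $N$ variables and $\nu$ clauses, and an integer $K$. As in \cite{PT}, we test an assignment against a random clause. The automaton performs $K\nu$ tests. In each, it draws a clause uniformly and reads $N$ bits as an assignment. It moves to a rejecting sink if the clause is violated, and to an accepting sink after the last successful test. It has $O(K\nu^2N)$ states.

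If the formula is unsatisfiable, the value is at most $(1-1/\nu)^{K\nu}\le e^{-K}$. Otherwise a word of length $K\nu N$ is accepted with probability $1$.

Apply Lemma \ref{reset}. In the satisfiable case, the reset word followed by the encoded accepted word gives $M_Wf=\one$, with length at most $l=2K\nu N+3$. Form \eqref{aut} with $E=2l^2$, $\varepsilon=2^{-15E}$ and $h_M=2^{20E}$, and rescale time. These data have polynomially many bits. By Lemma \ref{select}, $\beta(0)\ge1/2$ in the satisfiable case and $\beta(0)\le e^{-K}$ otherwise.

Since $n=O(K\nu^2N)$, a value of $K$ polynomial in $\nu N$ makes $2^{n^{1-\theta}}e^{-K}<1/2$. A $2^{n^{1-\theta}}$-tight estimate then decides satisfiability.

(ii) For each of the $8\binom N3$ clauses, take a deterministic automaton with $O(N)$ states that accepts once it has read $N$ bits, provided the first $N$ bits satisfy the clause. Apply Lemma \ref{reset} to each, and form the disjoint union. Use it in \eqref{aut} with $\sigma=N$, $l=2N+3$, $\varepsilon=2^{-15E}$ and $h_M=2^{20E}$, and rescale time. Then $n=O(N^4)$. Let $\Pi x$ consist of the coordinates of $x'$ at the start states.

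All these automata decode a binary word in the same way. Lemma \ref{select}(i) therefore gives
\[
\sup_{\mathcal R}\lambda^T\Pi x\le\max_{P_N}\lambda^T\xi,\qquad\lambda\succeq0 .
\]
If $W$ is the reset word followed by an encoded assignment, then $M_Wf$ is constant on each automaton, so it is fixed by $M_0$ and $M_1$. By Lemma \ref{select}(ii) and $x\succeq0$, every vertex $\xi$ of $P_N$ satisfies $(1-2/N)\xi\preceq\Pi x$ for some $x\in\mathcal R$. The slack $2/N$ also covers smooth delays.

Given sets $\mathcal S$ as in the statement, define
\[
S_N=\{\xi:\ (1-2/N)\xi\preceq\Pi x\ \text{ for some }x\in\mathcal S\}.
\]
These sets contain $P_N$, have LMI descriptions of polynomial size, and approximate $P_N$ within $c/(1-2/N)$ in all nonnegative directions. This contradicts Lemma \ref{known}(iii).
\end{proof}

Unlike Theorem \ref{two}, this construction uses exponentially large rates and an exponentially small stability margin $1-\rho(G)$. When that margin is zero and the delay size is unrestricted, approximation becomes impossible altogether.

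\begin{theorem}\label{marginal}
Consider systems with a shared delay, $D=0$, $A$ Hurwitz, $(A+BC)\one=0$ and no disturbances. Let $\beta_\infty$ be the supremum of $\beta(0)$ over all $h_M>0$. For no constant $c$ is there an algorithm that computes a $c$-tight estimate of $\beta_\infty$.
\end{theorem}

\begin{proof}
Take any probabilistic automaton, apply Lemma \ref{reset}, and form \eqref{aut} with $\varepsilon=0$. By Lemma \ref{select}(i), $\beta_\infty$ is at most the value. If $W'$ is the reset word followed by $W$, then $M_{W'}f=(e_1^TM_Wf)\one$. Lemma \ref{select}(ii), with $\sigma\to\infty$, gives $\beta_\infty\ge e_1^TM_Wf$. So $\beta_\infty$ equals the value, and Lemma \ref{known}(ii), with its parameter smaller than $1/(c+1)$, applies.
\end{proof}

\subsection{Overshoot of the ultimate bound}

We return to stable systems and a fixed delay bound. The proof below uses Richardson's encoding of integers by sines \cite{Richardson}, with the constant $\pi$ removed (compare \cite{Laczkovich}). Products of matrix exponentials were used to encode Diophantine equations in \cite{Ouaknine}.

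The new difficulty is that a bounded delay must always read a recent value, so it cannot simply disconnect the feedback. We arrange for the delayed signal to vanish periodically, which makes disconnection possible.

\begin{theorem}\label{undec}
There are fixed dimensions $n,m$ for which the following problem is undecidable. Given a stable system with a shared delay, $D=0$ and $h_M=1$, decide whether $\overline x_1(t)\le\eta_1$ for all $t\ge0$. This remains true under the promise that otherwise $\overline x_1(t)>\eta_1$ for all large $t$.
\end{theorem}

\begin{proof}
\emph{Step 1: a trigonometric inequality.} Let $Q$ be an integer polynomial as in Lemma \ref{known}(iv), and put
\[
\widehat Q(\theta_0,\dots,\theta_r)=\theta_0^e\,Q(\theta_1/\theta_0,\dots,\theta_r/\theta_0).
\]
Let $|\theta|^2=\sum_j\theta_j^2$. Compute an integer $K$ such that
\[
|\widehat Q(\theta)-\widehat Q(\theta')|\le K(1+|\theta|^2)^e\max_j|\theta_j-\theta_j'|
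\]
whenever the maximum is at most $2$. Define
\[
F=1-4(\theta_0-3)^2-4\widehat Q(\theta)^2-16K^2(1+|\theta|^2)^{2e}\sum_{j=0}^r\sin^2\theta_j .
\]
If $Q(a)=0$ in nonnegative integers, then $F>0$ at $\theta=\pi(1,a)$.

Conversely, let $F(\theta)>0$ with $\theta\succeq0$, and let $\pi a_j$ be a multiple of $\pi$ nearest to $\theta_j$. Then $a_0=1$, $a_j\ge0$ and $|\theta_j-\pi a_j|\le2|\sin\theta_j|$. Both $|\widehat Q(\theta)|$ and $|\widehat Q(\theta)-\widehat Q(\pi a)|$ are less than $1/2$. Hence $\pi^e|Q(a_1,\dots,a_r)|<1$, and $Q$ has a zero.

Put $k=r+1$, substitute $\theta_0=T_1$ and $\theta_j=T_{j+1}-T_j$, and let
\[
H(T_1,\dots,T_k)=F\cdot\prod_{j<k}(T_{j+1}-T_j)^2\prod_{j\le k}(1-\cos T_j).
\]
This is an integer polynomial in $T_j$, $\cos T_j$ and $\sin T_j$. If $Q$ has no zero, then $H\le0$ whenever $0\le T_1\le\dots\le T_k$. If $Q$ has a zero, then by continuity $H>0$ at some point $0<t_1<\dots<t_k$.

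\emph{Step 2: a signed cascade.} Choose $N$, depending only on $r$ and $e$, so that $F\prod_{j<k}(T_{j+1}-T_j)^2$ has degree at most $N-k-1$. For $1\le i\le k$, list all monomials of degree at most $N-i$ in $T_j,\cos T_j,\sin T_j$ ($j\le i$). Multiply them by $\prod_{j<i}(1-\cos T_j)$ and call the resulting vector $\Psi_i(T_1,\dots,T_i)$. Put $\Psi_{k+1}(T_1,\dots,T_{k+1})=H(T_1,\dots,T_k)$.

Differentiation does not increase the degree, and multiplication by $1-\cos T_i$ increases it by one. So one can compute integer matrices $A_i,L_i$, with $A_{k+1}=0$, such that
\[
\partial_{T_i}\Psi_i=A_i\Psi_i,\qquad
\Psi_{i+1}(T_1,\dots,T_i,T_i)=L_i\Psi_i(T_1,\dots,T_i).
\]
Consequently
\begin{align}
&e^{A_{i+1}s}L_i\Psi_i(T_1,\dots,T_i)=\Psi_{i+1}(T_1,\dots,T_i,T_i+s),\label{flow}\\
&L_i\Psi_i(T_1,\dots,T_i)=0\quad\text{if }T_i\in2\pi\mathbb Z.\label{clock}
\end{align}
With $h_M=7$ and a number $\gamma$ to be chosen, consider
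\begin{equation}\label{cascade}
\begin{aligned}
\dot z_1&=(A_1-\gamma I)z_1,&z_1(0)&=\Psi_1(0),\\
\dot z_{i+1}&=(A_{i+1}-\gamma I)z_{i+1}+v_i(t-h(t)),&z_{i+1}(0)&=0,
\end{aligned}
\end{equation}
for $1\le i\le k$. Here $v_i=L_iz_i$ on $[0,\infty)$ and $v_i=0$ at negative times.

\emph{Step 3: if $Q$ has no zero.} Fix any delay. By \eqref{flow}, variation of constants and induction on $i$, the vector $z_i(t)$ lies in the closed convex cone generated by the values of $\Psi_i$ on $\{0\le T_1\le\dots\le T_i\}$. Hence $z_{k+1}(t)\le0$ for all $t$.

\emph{Step 4: if $Q$ has a zero.} Let $J=\bigcup_j[t_j,t_j+\delta]$, with $\delta$ small. Put $h=0$ on $J$, and $h(t)=t-2\pi\lfloor t/2\pi\rfloor$ elsewhere. We claim that
\begin{equation}\label{iter}
z_i(t)=e^{-\gamma t}\int_{\substack{T_1\le\dots\le T_{i-1}\le t\\ T_1,\dots,T_{i-1}\in J}}\Psi_i(T_1,\dots,T_{i-1},t)\,dT_1\cdots dT_{i-1}.
\end{equation}
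For $i=1$, this reads $z_1(t)=e^{-\gamma t}\Psi_1(t)$ and is clear. If it holds for $i$, then $v_i$ vanishes on $2\pi\mathbb Z$ by \eqref{clock}. The input of $z_{i+1}$ is thus $v_i(t)$ on $J$ and $0$ elsewhere, and \eqref{flow} gives the claim for $i+1$.

Now take $i=k+1$ and $t>t_k+\delta$. The part of \eqref{iter} where two consecutive variables lie in the same interval of $J$ is $O(\delta^{k+2})$, because of the squared differences in $H$. In the remaining part, $T_j\in[t_j,t_j+\delta]$ for every $j$. So $e^{\gamma t}z_{k+1}(t)$ is independent of $t$ and equals
\[
\delta^kH(t_1,\dots,t_k)+O(\delta^{k+1}).
\]
This is positive for small $\delta$.

\emph{Step 5: a stable positive system.} Write \eqref{cascade} as
\[
\dot z=(\mathsf A-\gamma I)z+\mathsf Bv(t-h(t)),\qquad v=\mathsf Cz,\qquad z(0)=b .
\]
The entries of $b$ are $0$ or $1$. We use the doubling of internally positive representations \cite{IPR}. For a matrix $L$ with entrywise positive and negative parts $L^\pm$, put
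\[
L^\sharp=\begin{bmatrix}L^+&L^-\\L^-&L^+\end{bmatrix},\qquad\text{so that}\qquad
L^\sharp\begin{bmatrix}z\\-z\end{bmatrix}=\begin{bmatrix}Lz\\-Lz\end{bmatrix}.
\]
Take $A=\mathsf A^\sharp-\gamma I$, $B=\mathsf B^\sharp$, $C=\mathsf C^\sharp$ and $D=0$. Choose the integer $\gamma$ so that $(A+BC)\one\prec0$. Then $A$ is Metzler and Hurwitz, and $(-A)^{-1}BC\one\prec\one$, so \eqref{stable} holds. The data
\[
\overline\omega=-(A+BC)\one,\qquad\overline d=0,\qquad
\overline\psi=\one+\begin{bmatrix}b\\-b\end{bmatrix},\qquad\overline\phi=C\one
\]
are nonnegative and give $\eta=\one$. For every delay, the solution with these data is $x=\one+(z,-z)$.

Order the coordinates so that $x_1=1+z_{k+1}$, and rescale time. By Lemma \ref{wp}, Steps 3 and 4 give the two alternatives of the theorem, according as $Q$ has no zero or has one. The dimensions depend only on $r$ and $e$. Lemma \ref{known}(iv) completes the proof.
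\end{proof}

\begin{remark}
It follows that no algorithm approximates the overshoot $\beta(0)-\eta_1$ within any factor. It is also undecidable whether all trajectories satisfy $x_1\le\eta_1$ after some common finite time. These statements involve exact comparison with $\eta_1$ and do not exclude additive approximation. Theorems \ref{two} and \ref{many}(i) show that hardness persists away from such ties.
\end{remark}

\section{Numerical examples}

\begin{example}
The example in \cite{NL} has $h_M=2$ and
\begin{gather*}
A=\begin{bmatrix}-2.5&0.3&0\\0.5&-2&0.1\\0.4&0.6&-3\end{bmatrix},\qquad
B=\begin{bmatrix}0.2&0.1\\0.5&0.3\\0&0.4\end{bmatrix},\\
C=\begin{bmatrix}0.3&0.4&0.1\\0.2&0.2&0\end{bmatrix},\qquad
D=\begin{bmatrix}0.6&0.3\\0.1&0.2\end{bmatrix}.
\end{gather*}
Its data are $\overline\psi=(2,5,3)^T$, $\overline\phi=(15,5)^T$, $\overline\omega=(0.5,0.3,0.1)^T$ and $\overline d=(0.3,0.1)^T$. On $[0,2)$, the bound obtained there is $x\preceq(3.12,\,6.9874,\,3)^T$.

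The vector $p=(2.25,\,5.4,\,3)^T\succeq\overline\psi$ satisfies
\begin{align*}
Ap+B\overline\phi+\overline\omega&=-(0.005,\,0.075,\,2.76)^T,\\
Cp+D\overline\phi+\overline d&=(13.935,\,4.13)^T\preceq\overline\phi .
\end{align*}
So the constant function $\overline\phi$ is a supersolution of \eqref{max}, and $X(t)\preceq p$ for all $t$. On $[0,2)$ we then have $\mathcal MY=\overline\phi$, and the shared delays $h_1=h_2=2$ attain this value. Hence the smallest bound on $[0,2]$, for shared and independent delays alike, is
\[
\overline x(t)=x^*+e^{At}(\overline\psi-x^*),
\]
where $x^*=(-A)^{-1}(B\overline\phi+\overline\omega)\approx(2.237,\,5.312,\,2.061)^T$. The problem is easy on this interval because one past time is worst for both signals.
\end{example}

\begin{example}
Let $A=-1$, $B=[1\ \ 1]$, $C=0$, $D=0$, $\overline\psi=\overline\omega=0$, $\overline\phi=(1,0)^T$ and $\overline d=(0,1)^T$. A shared delay reads either $(1,0)^T$ or $(0,1)^T$, so $\overline x(t)=1-e^{-t}$. Independent delays can read $(1,1)^T$ until time $h_M$, so $X(t)=2(1-e^{-t})$ on $[0,h_M]$. This conflict between two past values is the binary choice used in the proof of Theorem \ref{two}.
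\end{example}

\section{Conclusion}

For stable positive CDDEs with independent measurable delays, the smallest state bound is the solution of an equation with maxima. With a shared delay, its approximation is NP-hard already for two signals. For many signals, an almost exponential factor is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$, and exact verification of a bound is undecidable. Thus the insensitivity of positive systems to delays, which makes their stability and ultimate bounds easy, does not extend to their transient bounds. Our reductions use rapidly varying delays, and the case of a prescribed rate bound is left open.

\begin{thebibliography}{99}\small
\bibitem{Gu} K. Gu, Y. Liu, Lyapunov--Krasovskii functional for uniform stability of coupled differential-functional equations, \emph{Automatica} 45 (2009), 798--804.
\bibitem{Liu} X. Liu, W. Yu, L. Wang, Stability analysis for continuous-time positive systems with time-varying delays, \emph{IEEE Trans. Automat. Control} 55 (2010), 1024--1028.
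\bibitem{Shen} J. Shen, W. X. Zheng, Positivity and stability of coupled differential-difference equations with time-varying delays, \emph{Automatica} 57 (2015), 123--127.
\bibitem{Pathirana} P. N. Pathirana, P. T. Nam, H. Trinh, Stability of positive coupled differential-difference equations with unbounded time-varying delays, \emph{Automatica} 92 (2018), 259--263.
\bibitem{Briat} C. Briat, Stability and performance analysis of linear positive systems with delays using input-output methods, arXiv:1703.00405.
\bibitem{Feyz} H. R. Feyzmahdavian, T. Charalambous, M. Johansson, Exponential stability of homogeneous positive systems of degree one with time-varying delays, arXiv:1311.2897.
\bibitem{Fridman} E. Fridman, U. Shaked, On reachable sets for linear systems with delay and bounded peak inputs, \emph{Automatica} 39 (2003), 2005--2010.
\bibitem{Haimovich} H. Haimovich, M. M. Seron, Bounds and invariant sets for a class of switching systems with delayed-state-dependent perturbations, arXiv:1202.0455.
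\bibitem{Miller} J. Miller, M. Korda, V. Magron, M. Sznaier, Peak estimation of time delay systems using occupation measures, arXiv:2303.12863.
\bibitem{NL} P. T. Nam, T.-H. Luu, State bounding for positive coupled differential-difference equations with bounded disturbances, arXiv:1808.10704.
\bibitem{Halanay} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.
\bibitem{Toker} O. Toker, H. \"Ozbay, Complexity issues in robust stability of linear delay-differential systems, \emph{Math. Control Signals Systems} 9 (1996), 386--400.
\bibitem{Jungers} R. M. Jungers, A. D'Innocenzo, M. D. Di Benedetto, Modeling, analysis and design of linear systems with switching delays, arXiv:1401.1673.
\bibitem{Blondel} V. D. Blondel, J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, \emph{Systems Control Lett.} 41 (2000), 135--140.
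\bibitem{Hastad} J. H{\aa}stad, Some optimal inapproximability results, \emph{J. ACM} 48 (2001), 798--859.
\bibitem{Condon} A. Condon, R. J. Lipton, On the complexity of space bounded interactive proofs, \emph{Proc. FOCS} (1989), 462--467.
\bibitem{Madani} O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, \emph{Artificial Intelligence} 147 (2003), 5--34.
\bibitem{LRS} J. R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, \emph{Proc. STOC} (2015), 567--576.
\bibitem{Mat} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.
\bibitem{Szasz} O. Sz\'asz, Generalization of S. Bernstein's polynomials to the infinite interval, \emph{J. Res. Nat. Bur. Standards} 45 (1950), 239--245.
\bibitem{PT} C. H. Papadimitriou, J. N. Tsitsiklis, The complexity of Markov decision processes, \emph{Math. Oper. Res.} 12 (1987), 441--450.
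\bibitem{Richardson} D. Richardson, Some undecidable problems involving elementary functions of a real variable, \emph{J. Symbolic Logic} 33 (1968), 514--520.
\bibitem{Laczkovich} M. Laczkovich, The removal of $\pi$ from some undecidable problems involving elementary functions, \emph{Proc. Amer. Math. Soc.} 131 (2003), 2235--2240.
\bibitem{Ouaknine} J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, Solvability of matrix-exponential equations, \emph{Proc. LICS} (2016), 798--806.
\bibitem{IPR} V. De Iuliis, A. Germani, C. Manes, Internally positive representations and stability analysis of coupled differential-difference systems with time-varying delays, \emph{IEEE Trans. Automat. Control} 64 (2019), 2514--2521.
\end{thebibliography}

\end{document}
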